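# Room for an Oops: How Many Mistakes Can Self-correction Mechanisms Forgive?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-correction setting of Shah and Zhou, a worker answers binary questions, learns where a reference disagrees with her, and should copy the reference when her confidence in it exceeds $T$. Honest first answers are required only outside a margin $\xi$. At the smallest feasible margin, their no-free-lunch axiom leaves a single mechanism, which pays nothing after one mistake. We ask how much can be forgiven at larger margins, keeping their belief model, their axiom and a fixed budget.

We show that nearly full pay can be guaranteed despite a constant fraction of slips if and only if $\xi>\max\{\frac{1-T}{2(1+T)},\,T-\frac12\}$. For $T>\frac{\sqrt5-1}2$, this is a second threshold, strictly above the feasibility threshold. When $\xi$ exceeds the smallest margin and $(\frac12+\xi)T\ge1-T$, we determine the best guaranteed pay for every number of slips up to a constant factor, and the forgivable fraction exactly. In the remaining range we give bounds, which agree up to a constant factor near the smallest margin.

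## 1. Introduction

Crowdsourcing workers make inadvertent errors. Shah and Zhou (2016a) proposed a second stage in which a worker can revise the answers that disagree with a reference. They showed that such a task cannot be incentivized without a margin around indifference. They then imposed a no-free-lunch axiom, found the smallest margin $\xi_{\min}$ compatible with it, and proved that only one mechanism works at that margin.

That mechanism multiplies per-question scores, and a wrong final answer scores zero. A worker who is right 99% of the time therefore expects an exponentially small share of the budget as the gold standard grows. This is an awkward feature in a setting designed for people who slip.

The uniqueness theorem, however, concerns a single value of $\xi$. This suggests a question: *if the requester concedes a wider margin, how many mistakes can she afford to forgive?*

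The answer comes from hypothesis testing. Consider a worker who disagrees with the reference everywhere and is then exactly undecided about copying. With $G$ gold standard questions, the axiom caps her expected pay at a fraction $(1-T)^G$ of the budget. This acts as a significance level that every mechanism must respect. Conversely, in most of the parameter range, any suitably ordered payment rule that respects this level with room to spare is close to a mechanism satisfying the axiom. Applying this to a binomial test gives mechanisms that are optimal up to a constant factor. It also lets us approximate additive piece rates for accurate workers.

**Related literature.** The closest work is Shah and Zhou (2016a). Their non-unique mechanisms for general margins are not required to satisfy the axiom, and their uniqueness theorem is for $\xi=\xi_{\min}$. For tasks with a skip option, Shah and Zhou (2016b) asked whether a milder mechanism could satisfy no-free-lunch, and proved that none can. Frongillo and Kash (2012) give a geometric proof of that uniqueness. Shah, Zhou and Peres (2015) use multiplicative payments for approval voting. We know of no earlier no-free-lunch mechanism for self-correction that forgives a constant fraction of errors.

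The link between contracts and tests appears in Bates et al. (2022) and Saig et al. (2023), and our change-of-measure arguments are standard in hypothesis testing. What is specific here is that the significance level is forced by the axiom, and that the test must preserve incentives in both stages.

## 2. Problem Formulation

The model in Sections 2.1 and 2.2 is that of Shah and Zhou (2016a).

### 2.1 The task and the worker's beliefs

There are $N$ questions with options $A$ and $B$. A uniformly random subset of $G$ questions, hidden from the worker, forms the gold standard. She first answers every question. Wherever her answer differs from the reference, she then either retains it or copies the reference.

Each answer receives an evaluation in $\mathcal E=\{\pm\mathfrak M,\pm\mathfrak R,\pm\mathfrak C\}$. The letter records whether it matched, was retained or was copied. The sign records whether the final answer is correct. A mechanism is a function $f:\mathcal E^G\to[0,\mu]$, where $\mu$ is the budget.

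The worker maximizes her expected payment, and her beliefs are independent across questions. For each option of a question she has:

- a probability $p$ that it is correct;
- a probability $q$ that the reference selects it;
- an updated probability $p'\in[0,p]$ that it is correct, should she select it and meet a mismatch.

The two values of $p$ sum to one, as do the two values of $q$. A match leaves $p$ unchanged.

### 2.2 Requirements

Fix $T\in(\frac12,1)$ and $\xi\in(0,\frac12)$, and write
$$a=\tfrac12+\xi,\qquad b=\tfrac12-\xi .$$
A mechanism is *incentive compatible* if the following hold for all beliefs.

1. No optimal first stage selects an option with $p<b$.
2. After an optimal first stage, every optimal second stage retains where $p'>1-T$ and copies where $p'<1-T$.

The *no-free-lunch axiom* requires $f=0$ on $\{-\mathfrak M,-\mathfrak R,-\mathfrak C,+\mathfrak C\}^G$, except at the all-$(+\mathfrak C)$ vector. We call a mechanism *valid* if it is incentive compatible and satisfies the axiom.

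Put $\tau=\min\{T,(1-T)/b\}$. Shah and Zhou (2016a, Theorems 3 and 4) show that valid mechanisms exist exactly when $b/a\le\tau$. Equality defines $\xi_{\min}$, and we assume $\xi\ge\xi_{\min}$ throughout.

### 2.3 Forgiveness

A *slip* is any evaluation other than $+\mathfrak M$. For $0\le k<G$, the best share of the budget that can be guaranteed despite $k$ slips is
$$\Phi_G(k)=\sup_{f\text{ valid}}\ \min_{y\text{ has at most }k\text{ slips}}\ f(y)/\mu .$$
The *forgiveness rate* $\delta^*$ is the supremum of those $\delta$ for which $\Phi_G(\lfloor\delta G\rfloor)\to1$ as $G\to\infty$, and is zero if there are none. All our bounds hold for every $N\ge G$. The upper bounds hold even if only slips of type $-\mathfrak M$ must be forgiven.

**Notation.** Let $M(p)$ be the law that gives $+\mathfrak M$ with probability $p$ and $-\mathfrak M$ otherwise. Define $R(p)$ and $C(p)$ likewise. Functions of evaluations are extended multilinearly to laws, and $f(v^G)$ means $f(v,\dots,v)$. Set
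$$w=C(T),\qquad W(f)=f(w^G).$$
Thus $W(f)$ is the expected pay of the undecided worker from the introduction.

## 3. Incentive Mechanisms That Forgive

### 3.1 Feasible margins can still be too small

We begin with a negative result.

**Theorem 1.** *Suppose $\xi\le T-\frac12$. Consider a worker whose evaluations are i.i.d. and whose first-stage answer is wrong with probability $e$. Every valid mechanism pays her at most*
$$\mu\,\bigl(1-(2T-1)e\bigr)^{G/2}$$
*in expectation.*

For $T>\frac{\sqrt5-1}{2}$ we have $\xi_{\min}<T-\frac12$. The exponential decay therefore persists over a whole interval of margins, whatever form the mechanism takes.

### 3.2 From the axiom to one inequality

We now describe the rules from which our mechanisms are built. Call a law *plausible* if it is a mixture of laws $M(p)$ with $p\ge b$, $R(p)$ with $p\ge1-T$, and $C(p)$ with $p\ge T$.

Fixing laws for all but one argument of a function $g$ leaves a function $u$ on $\mathcal E$. We call $u$ a *slice*, and the fixed laws its *context*.

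**Definition.** A non-negative function $g$ is *orderly* if every slice satisfies

- (O1) $u(y)\le u(y')$ whenever $y$ has sign $-$ and $y'$ has sign $+$;
- (O2) $u(R(1-T))=u(w)$;

and every slice with a plausible context satisfies

- (O3) $\max\{u(+\mathfrak C),u(R(b))\}\le u(M(a))$;
- (O4) $u(M(b))\le u(w)$.

It is *strictly orderly* if, in addition, (O1) is strict in plausible contexts.

These conditions adapt the one-question conditions in Lemma 1 of Shah and Zhou (2016a). An orderly function need not satisfy the axiom, and Algorithm 1 repairs this. Let $\chi(y)=1$ if $y$ contains a $+\mathfrak M$, and $\chi(y)=0$ otherwise. Put
$$\omega=\min\{aT,\,1-T\}.$$

> **Algorithm 1: Repairing an orderly rule**
>
> **Inputs:** $T$, a margin $\xi>\xi_{\min}$, the budget $\mu$, an orderly $g:\mathcal E^G\to[0,1]$ with $W(g)>0$, and evaluations $y$.
>
> 1. Set $\alpha(+\mathfrak M)=\frac1{a\tau}$, $\alpha(+\mathfrak R)=\frac1{1-T}$, $\alpha(+\mathfrak C)=\frac1T$, and $\alpha=0$ elsewhere.
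> 2. Set $\lambda=\frac b{a\tau}<1$ and $\gamma=\frac12(1+\max\{a,\lambda\})$. Let $\alpha'$ equal $\alpha$, except that $\alpha'(-\mathfrak M)=(\gamma-\lambda)/a$.
> 3. Set $K=\max_{j\ge0}\dfrac{2-(1-\gamma)(\gamma/a)^j}{(1-\lambda)(\lambda/a)^j}$ and $\kappa=K+1$.
> 4. Set $U(y)=\chi(y)\prod_i\alpha'(y_i)+K\prod_i\alpha(y_i)$.
> 5. Pay $f(y)=\mu\,\dfrac{\chi(y)g(y)+W(g)\,U(y)}{1+\kappa W(g)\,\omega^{-G}}$.

The maximum in step 3 is over integers. It is finite and positive because the numerator starts positive and is eventually negative. The constant $\kappa$ depends only on $T$ and $\xi$. At $\xi=\xi_{\min}$, the product of the scores $\alpha$ is Shah and Zhou's mechanism, up to scaling.

**Theorem 2.**

(a) *Every valid mechanism satisfies $W(f)\le\mu(1-T)^G$.*

(b) *For inputs as in Algorithm 1, put $\eta=W(g)/\omega^G$. The resulting mechanism is valid and satisfies $|f-\mu g|\le(\kappa+1)\eta\mu$ everywhere. Moreover, $f\ge\mu g/(1+\kappa\eta)$ wherever $\chi=1$.*

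The two parts use the same level whenever $aT\ge1-T$. This holds at every feasible margin if $T\ge\frac{\sqrt5-1}2$.

### 3.3 How much can be forgiven

Give a tick to every $+\mathfrak M$ and none to any $-\mathfrak M$. Give each mismatched question a tick independently with probability $b$. Let $g_k(y)$ be the probability that at most $k$ questions have no tick, and put
$$P_G(k)=\Pr[\mathrm{Bin}(G,a)\le k].$$

**Theorem 3.** *For $\xi>\xi_{\min}$ and $0\le k<G$,*
$$\frac1{1+\kappa P_G(k)\,\omega^{-G}}\ \le\ \Phi_G(k)\ \le\ \min\Bigl\{1,\frac{(1-T)^G}{P_G(k)}\Bigr\}.$$
*The lower bound is achieved by Algorithm 1 with input $g_k$. If $aT\ge1-T$, the two bounds differ by a factor of at most $1+\kappa$.*

Let $H$ denote binary entropy in nats. For $x\in(b,1)$, let $\delta(x)$ be the unique root in $(0,a)$ of
$$H(\delta)+\delta\log(a/b)=\log(x/b).$$
Set $\delta(x)=0$ for $x\le b$.

**Corollary 1.** *The forgiveness rate is positive if and only if*
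$$\xi>\max\Bigl\{\frac{1-T}{2(1+T)},\ T-\frac12\Bigr\}.$$
*In that case $\delta(\omega)\le\delta^*\le\delta(1-T)$. If also $aT\ge1-T$, then $\delta^*=\delta(1-T)$ and the threshold is sharp: $\Phi_G(\lfloor\delta G\rfloor)$ tends exponentially fast to $1$ for $\delta<\delta^*$, and to $0$ for $\delta>\delta^*$.*

The rule $g_k$ is flat on the forgiven region, so the incentives it leaves there are weak. One can instead keep a piece rate.

**Corollary 2.** *Let $0<\delta<\delta(\omega)$, and let $s:\mathcal E\to[0,1]$ be orderly with $s(w)>0$. There is $c>0$ such that, for all large $G$, some valid mechanism satisfies*
$$\Bigl|f(y)-\frac\mu G\sum_i s(y_i)\Bigr|\le\mu e^{-cG}$$
*for every $y$ with at most $\delta G$ slips.*

For example, $s=\omega\alpha$ adds up the scores that the multiplicative mechanism multiplies.

### 3.4 Just above the smallest margin

For $T<\frac{\sqrt5-1}2$, margins near $\xi_{\min}$ fall outside the range $aT\ge1-T$. There, neither bound in Corollary 1 has the right order, and different arguments are needed.

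**Theorem 4.** *Fix $T<\frac{\sqrt5-1}2$ and put $\varepsilon=\log(aT/b)$. For all $\xi>\xi_{\min}$ sufficiently close to $\xi_{\min}$,*
$$\frac{\varepsilon}{11}\le\delta^*\le\frac{\varepsilon}{2\log(a/b)} .$$
*In particular, $\delta^*=\Theta(\xi-\xi_{\min})$.*

## 4. Numerical Illustration

The table gives rounded values of $\delta^*$ from Corollary 1. Every entry satisfies $aT\ge1-T$.

| $T$ | $\xi_{\min}$ | $\xi=0.2$ | $\xi=0.3$ | $\xi=0.4$ |
|---|---|---|---|---|
| 0.6 | 0.125 | 0.06 | 0.17 | 0.34 |
| 0.7 | 0.088 | 0 | 0.08 | 0.25 |
| 0.8 | 0.142 | 0 | 0 | 0.14 |

At $T=0.6$, widening the margin from $0.125$ to $0.2$ makes a slip rate of 6% forgivable. At $T=0.8$, even doubling the smallest margin leaves the rate at zero.

## 5. Discussion

The no-free-lunch axiom does not by itself force all-or-nothing pay. It fixes a significance level, and the margin determines how much evidence a correct match supplies against that level. Indeed, $\delta^*\to1$ as $\xi\to\frac12$, so at very wide margins the axiom does little to exclude poor workers.

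Two problems remain open. We have not determined the exact rate when $aT<1-T$, which can occur only for $T<\frac{\sqrt5-1}2$. Our guarantee also treats all slips alike. Describing every mixture of the six evaluations that can be paid in full would require finer tests.

## A. Discussion on modeling assumptions

- **Beliefs.** As in the original model, $p$, $q$ and $p'$ need not arise from one joint distribution. The upper bounds use this freedom, so a narrower class of workers might allow more forgiveness.
- **Budget.** Pay is measured against the cap $\mu$ on any single payment. A cap on expected expenditure would be a different problem.
- **Orderliness.** This is a tool for constructing mechanisms. The upper bounds apply to all valid mechanisms.

## B. Proofs

Throughout, $F(v_1,\dots,v_N)$ denotes the expected payment when the $N$ evaluations are independent with laws $v_i$. It is the average of $f$ over the choices of gold standard. It is affine in each argument, and $F(v,\dots,v)=f(v^G)$. Both statements extend to signed measures of total mass one.

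### B.1 Necessary conditions for validity

**Lemma 1.** *Every valid $f$ satisfies:*

(i) $W(f)=T^Gf((+\mathfrak C)^G)=(1-T)^Gf((+\mathfrak R)^G)$;

(ii) $f(\pi^G)\le W(f)$ *for every mixture $\pi$ of $M(b)$, $R(1-T)$ and $w$;*

(iii) $f((+\mathfrak C)^G)\le f(M(a)^G)$.

Part (i) also follows from Lemmas 2 and 3 of Shah and Zhou (2016a). We give a direct proof.

*Proof.* (i) Take a worker who has $p=1$ and $q=0$ for option $A$ on every question. She selects $A$ and mismatches everywhere, and her values $p'_i$ are arbitrary.

Fix $p'_j\ne1-T$ for $j\ne i$, and let $p'_i$ approach $1-T$ from each side. Incentive compatibility shows that $F$ is unchanged when $R(1-T)$ replaces $w$ in position $i$. The other arguments range over $R(p)$ with $p>1-T$ and $C(p)$ with $p>T$. These laws affinely span the signed measures of mass one on $\{\pm\mathfrak R,\pm\mathfrak C\}$. On such measures, therefore, adding a multiple of $R(1-T)-w$ to any argument leaves $F$ unchanged.

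Put $\rho=T/(1-T)$ and write $[y]$ for a point mass. Then
$$[+\mathfrak R]-\frac{R(1-T)-w}{1-T}=\rho[+\mathfrak C]+[-\mathfrak C]-\rho[-\mathfrak R].$$
Substitute this in every argument and expand. The axiom removes every term but one, giving $f((+\mathfrak R)^G)=\rho^Gf((+\mathfrak C)^G)$. The axiom also gives $W(f)=T^Gf((+\mathfrak C)^G)$.

(ii) On every question, let $A$ have $p<b$ and $q=1$, and let $B$ have $p'=1-T$. The worker must select $B$. She then mismatches everywhere and earns $W(f)$ whatever she decides.

She could instead randomize independently on each question among selecting $A$, selecting $B$ and retaining, and selecting $B$ and copying. This produces any mixture of $M(p)$, $R(1-T)$ and $w$, and cannot pay more. Let $p\uparrow b$.

(iii) On every question, let $A$ have $p>a$ and $q=1$, and let $B$ have $p'=0$. Selecting $A$ earns $f(M(p)^G)$. Selecting $B$ and copying earns $f((+\mathfrak C)^G)$, which cannot be larger. Let $p\downarrow a$. ∎

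### B.2 Proof of Theorem 1: Margins that are too small

Let $v$ be the law of an evaluation, and let $t_M,t_R,t_C$ be the masses it gives to the three letters. Put
$$\pi=t_MM(b)+t_RR(1-T)+t_Cw,\qquad L(y)=(1-T)\,v(y)/\pi(y),$$
with $L$ defined on the support of $v$.

The first-stage answer is correct exactly on $\{+\mathfrak M,+\mathfrak R,-\mathfrak C\}$. Since $b\ge1-T$, we have $L\le1$ there. Since $a,T>\frac12$, we have $L\le2(1-T)$ on the other three evaluations. Hence $\mathbb E_vL\le1-(2T-1)e$.

By Lemma 1(i) and (ii),
$$\mathbb E\Bigl[\frac{f(y)^2}{\prod_iL(y_i)}\Bigr]\le\frac{\mu\,f(\pi^G)}{(1-T)^G}\le\mu^2 .$$
Cauchy–Schwarz now gives $(\mathbb Ef)^2\le\mu^2(\mathbb E_vL)^G$. ∎

### B.3 A sufficient condition for incentive compatibility

Non-negative combinations of orderly functions are orderly. So are products of orderly functions of disjoint sets of arguments. Both facts follow by taking slices.

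**Lemma 2.** *Every strictly orderly mechanism is incentive compatible.*

*Proof.* Each slice of $F$ is an average of constants and at least one slice of $f$. So $F$ is strictly orderly. Let $S(p')$ be $R(p')$ if $p'\ge1-T$, and $C(1-p')$ otherwise. This is the law produced by the prescribed second-stage decision, and it is plausible.

*Second stage.* Fix the first-stage answers, the set of mismatches and any decisions. In every implausible argument, raise the probability of being correct to its threshold $b$, $1-T$ or $T$. By (O1), this does not decrease $F$. Raising any one argument last increases $F$ strictly, because its context is then plausible.

A decision against the rule now has law $R(1-T)$ or $w$, and these are interchangeable by (O2). Replacing it with $S(p')$ increases $F$ strictly.

The payment is thus at most the value of $F$ with $M(\max\{p_i,b\})$ at each match and $S(p_i')$ at each mismatch. Equality holds exactly when all matched answers have $p_i\ge b$ and all decisions follow the rule. This proves requirement 2, once requirement 1 is known.

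*First stage.* Average over the set of mismatches. The value of a first stage is at most $F(z_1,\dots,z_N)$, where
$$z_i=q_iM(\max\{p_i,b\})+(1-q_i)S(p_i').$$
Equality holds if every $p_i\ge b$. The inequality is strict if some question has $p_i<b$ and $q_i>0$.

Suppose $p_i<b$. Switching that answer replaces $z_i$ by $q_iS(p_i'')+(1-q_i)M(1-p_i)$, where $p''_i$ is the updated belief for the other option. Let $u$ be the slice at $i$, whose context is plausible. Since $p_i'<b$ and $1-p_i>a$,
$$u(M(b))\le u(w)\le u(S(p_i'')),$$
$$u(S(p_i'))\le\max\{u(+\mathfrak C),u(R(b))\}\le u(M(a))<u(M(1-p_i)).$$
So the switch does not decrease the bound, and increases it strictly if $q_i<1$.

After all such switches the bound is attained. Each switched question has $q_i>0$ or $q_i<1$, so the worker has gained strictly. ∎

### B.4 Proof of Theorem 2: One inequality is enough

Part (a) is immediate from Lemma 1(i). We prove part (b).

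Call a context $z$ *extreme* if its entries lie in $\{+\mathfrak M,M(b),+\mathfrak R,+\mathfrak C,w\}$. Given (O2), it suffices to check (O3) and (O4) in extreme contexts. For the slice $u$ of $g$ at $z$, write
$$\operatorname{gap}_z(g)=u(w)-u(M(b)).$$
Define $d(z)$ as a product over the entries of $z$, with these factors:

| entry | $+\mathfrak M$ | $M(b)$ | $+\mathfrak R$ | $+\mathfrak C$ | $w$ |
|---|---|---|---|---|---|
| factor | $0$ | $a$ | $\frac1{1-T}$ | $\frac1T$ | $1$ |

The next lemma bounds the damage done by setting a rule to zero when there is no correct match.

**Lemma 3.** *Let $g$ be orderly. Then $\chi g$ satisfies (O1)–(O3), and in every extreme context*
$$\operatorname{gap}_z(\chi g)\ge\operatorname{gap}_z(g)-W(g)\,d(z).$$
*Also, $g(y)\le W(g)(1-T)^{-G}$ whenever $\chi(y)=0$.*

*Proof.* Consider first a context of point masses. If it contains $+\mathfrak M$, multiplication by $\chi$ leaves the slice unchanged. Otherwise it sets every value except that at $+\mathfrak M$ to zero. Both operations preserve (O1) and (O2), which then extend to all contexts by linearity.

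Now let $z$ be extreme. If $z$ contains $+\mathfrak M$, the slice is unchanged and there is nothing to prove. Otherwise, suppose it has $j$ entries $M(b)$. Let $z^-$ be $z$ with those entries replaced by $-\mathfrak M$.

The slice $\ell$ of $(1-\chi)g$ at $z$ has $\ell(+\mathfrak M)=0$, and $\ell(y)=a^jg(y,z^-)$ for all other $y$. By (O1),
$$\ell(M(a))=b\,\ell(-\mathfrak M)\le\min\{\ell(+\mathfrak C),\ell(R(b))\}.$$
Subtracting $\ell$ therefore preserves (O3). It reduces the gap by at most $\ell(w)=a^jg(w,z^-)$.

To bound this quantity, raise each $-\mathfrak M$ to $M(b)$ using (O1), and then to $w$ using (O4). Non-negativity and (O2) give
$$u(+\mathfrak C)\le u(w)/T,\qquad u(+\mathfrak R)\le u(w)/(1-T)$$
in every slice. Replacing the remaining entries by $w$ yields $\ell(w)\le W(g)\,d(z)$.

For the last claim, first raise $-\mathfrak R$ and $-\mathfrak C$ to $w$ by (O1) and (O2), and then make the same replacements. ∎

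Call $U$ a *corrector* if it is strictly orderly, satisfies the axiom, and has $\operatorname{gap}_z(U)\ge d(z)$ in every extreme context. Lemmas 2 and 3 give the following.

> (∗) If $g$ is orderly, $W(g)>0$ and $U$ is a corrector, then $\chi g+W(g)U$ is incentive compatible and satisfies the axiom.

We check that the function $U$ in Algorithm 1 is a corrector. We have
$$\alpha(w)=\alpha(R(1-T))=1,\qquad \alpha(M(b))=\lambda,$$
$$\alpha(M(a))=1/\tau=\max\{\alpha(+\mathfrak C),\alpha(R(b))\}.$$
So $\alpha$ is strictly orderly and positive on plausible laws, and $\prod\alpha$ is strictly orderly.

Next, $\alpha'(M(b))=\gamma<1$, and both scores exceed one on all positive evaluations. Hence $0<\alpha'(-\mathfrak M)<1$, and $\alpha'$ is orderly too. Also $W(\prod\alpha')=1$.

By Lemma 3, $U$ satisfies (O1)–(O3), with (O1) strict in plausible contexts. Its gap is non-negative in contexts containing $+\mathfrak M$, where $d=0$. In an extreme context with no $+\mathfrak M$ and $j$ entries $M(b)$, Lemma 3 and the choice of $K$ give
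$$\operatorname{gap}_z(U)\ge d(z)\Bigl[(1-\gamma)(\gamma/a)^j-1+K(1-\lambda)(\lambda/a)^j\Bigr]\ge d(z).$$
Both terms of $U$ vanish where the axiom requires. So $U$ is a corrector.

Finally, $\max\alpha=\max\alpha'=1/\omega$, so $0\le W(g)U\le\kappa\eta$. Thus $0\le f\le\mu$, and $f$ is valid by (∗).

The formula for $f$ gives $f\ge\mu\chi g/(1+\kappa\eta)$ and $|f-\mu\chi g|\le\kappa\eta\mu$. The last claim of Lemma 3 gives $0\le g-\chi g\le\eta$. Together these prove the stated estimates. ∎

### B.5 Proof of Theorem 3 and its corollaries: The binomial test is optimal

**Upper bound.** Suppose a valid $f$ pays at least $\phi\mu$ on all vectors in $\{\pm\mathfrak M\}^G$ with at most $k$ errors. Under $M(b)^G$, these vectors have total probability $P_G(k)$. Lemma 1 gives
$$\phi\mu P_G(k)\le f(M(b)^G)\le W(f)\le\mu(1-T)^G .$$
This argument also applies at $\xi=\xi_{\min}$.

**Lower bound.** Let $t(y)$ be the probability that an evaluation $y$ is ticked. It equals $1$ at $+\mathfrak M$, $0$ at $-\mathfrak M$, and $b$ elsewhere, so it is orderly. Every slice of $g_k$ has the form $c_0+c_1t$ with $c_0,c_1\ge0$. Hence $g_k$ is orderly, and $W(g_k)=P_G(k)$.

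On vectors with at most $k<G$ slips, $\chi=g_k=1$. Theorem 2(b) gives the lower bound. The ratio of the bounds follows from $\min\{1,1/x\}(1+\kappa x)\le1+\kappa$. ∎

**Proof of Corollary 1.** For $0<\delta<a$, the standard binomial tail estimate is
$$\tfrac1G\log P_G(\lfloor\delta G\rfloor)\to\log b+H(\delta)+\delta\log(a/b).$$
The limit increases from $\log b$ to $0$ on this interval. Theorem 3 therefore gives the bounds and the exponential convergence.

The displayed condition on $\xi$ is equivalent to $b<\omega$. It implies $\xi>\xi_{\min}$ and $\delta(\omega)>0$.

If the condition fails, there are two cases. If $b\ge1-T$, the upper bound gives $\delta^*=0$. Otherwise $b\ge aT$, and feasibility forces $b=aT$. Inequality (1) below, with $\varepsilon=0$, then forces zero pay on every matched vector that contains an error. Again $\delta^*=0$. ∎

**Proof of Corollary 2.** Put $k=\lfloor\delta G\rfloor$ and
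$$g(y)=\frac1G\sum_is(y_i)\,g_k(y_{-i}),$$
where $g_k$ now acts on $G-1$ questions. This function is orderly and takes values in $[0,1]$. It equals $\frac1G\sum_is(y_i)$ when there are at most $k$ slips. Also,
$$0<W(g)\le P_{G-1}(k)\le P_G(k)/b .$$
Since $\delta<\delta(\omega)$, the ratio $W(g)/\omega^G$ is exponentially small. Apply Theorem 2(b). ∎

### B.6 Proof of Theorem 4: Linear growth near the smallest margin

**Upper bound.** Lemma 1 gives $f(M(b)^G)\le T^Gf(M(a)^G)$. Let $\phi_j\in[0,1]$ be the average of $f/\mu$ over vectors in $\{\pm\mathfrak M\}^G$ with $j$ errors. Put
$$\beta_j=\Pr[\mathrm{Bin}(G,b)=j],\qquad \delta_0=\frac{\varepsilon}{2\log(a/b)} .$$
The likelihood ratio of $M(b)^G$ to $M(a)^G$ at such a vector is $(b/a)^{G-2j}$. The inequality therefore reads
$$\sum_j\phi_j\beta_j\Bigl[(a/b)^{2(j-\delta_0G)}-1\Bigr]\le0. \tag{1}$$

For small $\varepsilon$ we have $\delta_0<b$. Take $\delta_0G<k\le bG$. The negative terms of (1) have $j<k$. Each is at least $-\beta_k$, because $\beta_j\le\beta_k$ in this range. Hence
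$$\Phi_G(k)\le\frac{G}{(a/b)^{2(k-\delta_0G)}-1},$$
which gives $\delta^*\le\delta_0$.

**Lower bound.** We build a smaller corrector from blocks that each forgive one mistake.

At $\xi_{\min}$ we have $a/b=1/T<2$ and $b=aT<1-T$. So for $\xi$ close enough to $\xi_{\min}$,
$$r:=(a/b)^2<4,\qquad b<aT<1-T,\qquad \tau=T,\qquad \lambda=e^{-\varepsilon}>a .$$

Put $n=\lceil10/\varepsilon\rceil$ and, for $0\le j\le n$,
$$c_j=n+6-\max\{j,1\},\qquad c_j'=\mathbf 1\{j\ge2\},\qquad c_j''=3j/n .$$
Let $\nu$ equal $\alpha$ on positive evaluations, and set
$$\nu(-\mathfrak M)=\tfrac1{bT},\qquad \nu(-\mathfrak R)=\tfrac1T,\qquad \nu(-\mathfrak C)=\tfrac1{1-T}.$$
For $y\in\mathcal E^n$ with $j$ matches, define $h(y)=\frac{c(y)}{n+5}\prod_i\nu(y_i)$, where $c(y)$ is:

- $c_j$ if no entry is negative;
- $c_j'$ if the only negative entry is $-\mathfrak M$;
- $c_j''$ if the only negative entry is $-\mathfrak R$ or $-\mathfrak C$;
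- $0$ if two or more entries are negative.

Since $c_1'=c_0''=0$, the function $h$ satisfies the axiom.

*Condition (O1).* It suffices to consider contexts of point masses. If the context has a negative entry, all negative evaluations receive zero. Otherwise, up to a common positive factor, positive evaluations receive at least $6/T>9$. Negative ones receive at most
$$\max\{\tfrac1{bT},\tfrac3T,\tfrac3{1-T}\}<8.$$
Plausible contexts give positive probability to this second case, so (O1) is strict in them.

*A formula for $h$.* For a plausible law supported on one letter, define its *odds* as the contribution of the negative evaluation to the mean of $\nu$, divided by that of the positive evaluation. The odds are $0$ for positive point masses, $r$ for $M(b)$, and $1$ for each of $M(a)$, $R(1-T)$ and $w$.

Consider a vector $z$ of such laws, $j$ of them on the letter $\mathfrak M$. Let $x$ be the sum of the odds of those $j$ laws, and $x'$ the sum of the odds of the rest. Expanding the product gives
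$$h(z)=\frac{\prod_i\alpha(z_i)}{n+5}\,\bigl(c_j+c_j'x+c_j''x'\bigr). \tag{2}$$
This proves (O2) in plausible contexts. Since plausible laws span $\mathbb R^{\mathcal E}$, it holds in all contexts.

*Conditions (O3) and (O4).* Take an extreme context with parameters $j,x,x'$, so that $x\le jr$ and $x'\le n-1-j$. Up to a common positive factor, its slice satisfies
$$\begin{aligned}
T\,u(+\mathfrak C)&=c_j+c_j'x+c_j''x', &
T\,u(M(a))&=c_{j+1}+c_{j+1}'(x+1)+c_{j+1}''x',\\
u(w)&=c_j+c_j'x+c_j''(x'+1), &
e^{\varepsilon}u(M(b))&=c_{j+1}+c_{j+1}'(x+r)+c_{j+1}''x'.
\end{aligned}$$
We have $c_{j+1}+c_{j+1}'=c_j$, and both $c'_j$ and $c''_j$ are non-decreasing. Hence $u(+\mathfrak C)\le u(M(a))$. Since $b<1-T$, we also have $u(R(b))\le u(w)\le u(+\mathfrak C)$. This proves (O3).

For (O4), subtraction gives
$$e^\varepsilon u(M(b))-u(w)=c_{j+1}'(r-1)+(c_{j+1}'-c_j')x+3(x'-j)/n .$$
For $j\le1$, the right side is less than $10$, while $u(w)\ge n$. For $j\ge2$, it is less than $6(n-j)/n$, while $u(w)\ge n-j$. In both cases
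$$u(M(b))<e^{-\varepsilon}(1+10/n)\,u(w)\le u(w).$$
So $h$ is strictly orderly and has a positive gap in every extreme context.

*The corrector.* We claim that $h(z)\ge d(z)$ for every vector $z$ of $n$ extreme laws. This is trivial if $z$ contains $+\mathfrak M$. Otherwise $x=jr$, so the bracket in (2) is at least $n+5$. Also $\prod_i\alpha(z_i)\ge d(z)$, because $\lambda>a$. This proves the claim.

A block has finitely many extreme contexts. So there is $\sigma\in(0,1-\lambda]$ with $\operatorname{gap}_z(h)\ge\sigma d(z)$ in all of them.

Split the $G$ questions into blocks of size $n$, with fewer than $n$ left over. Let $U$ be $\sigma^{-1}$ times the product of $h$ over the blocks and $\alpha$ over the leftover questions. It is strictly orderly and satisfies the axiom. Its gap is $\sigma^{-1}$ times the gap of one factor, multiplied by the values of the other factors, and so is at least $d(z)$. Hence $U$ is a corrector.

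*Its size.* By (O1), $h$ is largest at a vector with no negative entries. If that vector has $m$ mismatches, its coefficient is at most $m+6$. Therefore
$$\max h\le\frac{\Lambda}{n}(aT)^{-n},\qquad \Lambda=\sup_{m\ge0}\,(m+6)\Bigl(\frac{aT}{1-T}\Bigr)^m .$$
The quantity $\Lambda$ stays bounded as $\xi\downarrow\xi_{\min}$. Thus $\max U\le\kappa'\tilde\omega^{-G}$, where $\tilde\omega=aT(n/\Lambda)^{1/n}$ and $\kappa'$ does not depend on $G$.

Apply (∗) to $g_k$ and scale the result to the budget. This gives
$$\Phi_G(k)\ge\frac1{1+\kappa'P_G(k)\,\tilde\omega^{-G}},$$
and hence $\delta^*\ge\delta(\tilde\omega)$. As $\varepsilon\to0$,
$$\log(\tilde\omega/b)=\bigl(\tfrac1{10}+o(1)\bigr)\varepsilon\log\tfrac1\varepsilon,$$
$$H\bigl(\tfrac\varepsilon{11}\bigr)+\tfrac\varepsilon{11}\log\tfrac ab=\bigl(\tfrac1{11}+o(1)\bigr)\varepsilon\log\tfrac1\varepsilon .$$
So $\delta(\tilde\omega)>\varepsilon/11$ for small $\varepsilon$. Finally, $\varepsilon$ vanishes at $\xi_{\min}$ and has positive derivative there, which gives $\delta^*=\Theta(\xi-\xi_{\min})$. ∎
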